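\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{domaincore}[theorem]{Domain}
\newtheorem{remarkcore}[theorem]{Remark}
\newenvironment{domain}{\begin{domaincore}\rm}{$\Box$\end{domaincore}}
\newenvironment{remark}{\begin{remarkcore}\rm}{\end{remarkcore}}
\newenvironment{pf}{\noindent\textbf{Proof.}}{$\Box$\vspace{2mm}}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\ov}{\mathsf{ov}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\wrong}{\mathsf{wrong}}
\newcommand{\combine}{\mathsf{combine}}
\newcommand{\done}{\mathsf{done}}
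\newcommand{\restrict}{\upharpoonright}
\newcommand{\op}[1]{\mathsf{#1}}

\begin{document}

\title{On-the-fly Macros in Cubic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
Chen and Gim\'enez solve planning instances of fixed macro persistent
Hamming width $k$ in time $O(n^{3k+2}d^{3k}(|A|+(nd)^{2k}))$, for $n$
variables, domain size $d$ and action set $A$. We present an algorithm
that is faster by a factor of $(nd)^{2k}$, which lowers the leading
exponent from $5k$ to $3k$. For every $k\geq 4$, we prove that the exponent
$3k$ of $d$ is optimal among algorithms polynomial in $n$, unless the Strong
Exponential Time Hypothesis fails. The algorithm also yields a strictly
larger domain-independent tractable class.
\end{quote}
\end{abstract}

\section{Introduction}

Macros allow a planner to find and describe exponentially long plans in
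polynomial time~\cite{gj08,jonsson09}. Chen and Gim\'enez~\cite{otf} turned
this into a domain-independent tractability criterion, \emph{macro
persistent Hamming width (MPH width)}, which they introduced to cover
\emph{Blocksworld-arm} and \emph{Towers of Hanoi} along with \emph{Gripper}
and \emph{Logistics}. Their main theorem is that, for fixed $k$, plans for
instances of MPH width $k$ can be generated in time
\[ O\big(n^{3k+2}d^{3k}(|A|+(nd)^{2k})\big), \]
where $n$ is the number of variables, $d$ is the largest domain size, and
$A$ is the set of actions.\footnote{For partial goals, their definition
needs a small repair, which we describe in Remark~\ref{rem:dominate}.}

In this paper, we improve that theorem in three ways.
\begin{itemize}
\item We solve the same instances in time
\[ O\big(n^{k+2}d^{k}(|A|+(nd)^{2k})\big) \]
(Theorem~\ref{thm:main}). When $|A|=O((nd)^{2k})$, the bound thus drops from
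$O(n^{5k+2}d^{5k})$ to $O(n^{3k+2}d^{3k})$.

\item We give a matching lower bound for every $k\geq4$, assuming the Strong
Exponential Time Hypothesis (SETH). No algorithm, whether or not it uses
macros, solves these instances in time $n^{O(1)}d^{3k-\epsilon}$, and none
solves the propositional ones in time $O(n^{3k-\epsilon})$
(Theorem~\ref{thm:lower}).

\item We enlarge the tractable class. MPH width counts only
\emph{condition-minimal} macros, whose conditions are contained in those of
every alternative. We allow macros of \emph{rank} at most $r$, which are
among the $r$ lightest alternatives, at the cost of a factor $r^2$.
Condition-minimal macros have rank $1$, and there are instances that have
width $2$ for $r=n/2$ while their MPH width is $\Omega(n)$
(Theorem~\ref{thm:strict}). With no bound on the rank, planning is
PSPACE-hard at width $2$ (Theorem~\ref{thm:pspace}).
\end{itemize}
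We leave open the best exponent for $k\leq3$, and a gap of $2$ in the
exponent of $n$ for propositional instances.

\paragraph{\bf Our algorithm.}
Let $S$ be the set of states within Hamming distance $k$ of the current
state. As in~\cite{otf}, we label pairs of states in $S$ with macros, using
two operations: concatenating the labels of consecutive pairs, and trying a
known label at another state of $S$. The algorithm of~\cite{otf} sweeps over
all such operations until nothing changes, and its time bound is of degree
five in $|S|$.

We use the fact that the set of variables mentioned by a macro, its
\emph{support}, never shrinks under either operation. Candidates can
therefore be examined in order of support size. With a suitable tie-breaking
rule, each pair of states accepts only $O(r)$ labels during the whole
computation, and each accepted label is propagated once. The total work is
cubic in $|S|$.

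\paragraph{\bf Towards tight bounds for domain-independent planning.}
Most of our effort goes into the lower bound. Macro computation resembles
context-free language (CFL) reachability, and for that problem a cubic lower
bound from SETH is not expected: a fine-grained reduction giving one would
refute the nondeterministic version of SETH~\cite{cms22}. The difference is
that the support of a macro carries information that its two end states do
not.

We split the variables of a CNF formula into $3k$ blocks, as many as three
states of $S$ can hold. The support of one macro records the clauses that
$k+2$ of the blocks leave unsatisfied. The macro is later applied where
exactly the clauses satisfied by the other $2k-2$ blocks may be mentioned.
The obstacle is that every intermediate macro must be condition-minimal,
whereas different assignments naturally give incomparable supports. We
overcome it by padding the supports so that a satisfying assignment yields
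the least one.

\paragraph{\bf Previous work on macros and width.}
MPH width extends the persistent Hamming width of~\cite{act-local}. We know
of no earlier improvement to the bound of~\cite{otf}, and of no earlier
lower bound of this kind for the class. Later research has concentrated on
the novelty width of Lipovetzky and Geffner~\cite{lg12,bg24}. Bounded
novelty width implies plans of polynomial length, so it does not subsume
bounded MPH width. The recent hardness results of~\cite{song26,ks26} concern
computing the novelty width of an instance. B\"ackstr\"om and
Jonsson~\cite{bj17} give conditional exponential lower bounds for
intractable classes of planning. Our output format, a hierarchy of macros,
is that of~\cite{gj08,jonsson09,otf}.

Several of our tools are borrowed. Propagating each new edge once is the
standard method for CFL reachability~\cite{rhs95}, and ordering derivations
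by a monotone weight is Knuth's generalization of Dijkstra's
algorithm~\cite{knuth77}. Splitting a formula into blocks to obtain
polynomial lower bounds goes back to Williams~\cite{williams05}. Comparing
three tuples by nested computations has precedents in lower bounds for
parsing and pushdown systems~\cite{abv15,hkp21}.

\section{Preliminaries}

We follow the notation of~\cite{otf}. A planning instance
$\Pi=(V,\init,\goal,A)$ has the following parts.
\begin{itemize}
\item $V$ is a set of $n$ variables, each with a domain of at most $d$
values. A \emph{partial state} $p$ assigns values to a set
$\vars(p)\subseteq V$, and is identified with a set of variable--value
pairs. A \emph{state} assigns values to all of $V$.
\item $\init$ is a state and $\goal$ is a partial state. A \emph{goal state}
is a state containing $\goal$.
\item $A$ is a set of \emph{actions}. An action, in $A$ or not, is a pair
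$a=\langle\pre(a);\post(a)\rangle$ of partial states.
\end{itemize}
An action $a$ is \emph{applicable} at $s$ if $\pre(a)\subseteq s$. In that
case $s[a]$ is $s$ overwritten by $\post(a)$, and $(s,a,s[a])$ is called a
\emph{transition}. Otherwise $s[a]=s$. A \emph{plan} is a sequence of
actions, and \emph{plan generation} asks for a plan over $A$ that takes
$\init$ to a goal state, or a report that there is none. A \emph{path} from
$s$ to $t$ is a non-empty plan over $A$ that takes $s$ to $t$ and in which
each action is applicable in its turn.

We write $p\restrict W$ for the restriction of $p$ to $W$, and $H(s,k)$ for
the set of states that differ from $s$ in at most $k$ variables. We have
$|H(s,k)|\leq(n(d-1)+1)^k\leq(nd)^k$. In time bounds, $k\geq1$ is a constant
and the machine is a RAM with words of logarithmic size.

SETH~\cite{ip01} is the hypothesis that for each $\delta>0$ there is a $q$
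such that $q$-SAT on $\nu$ variables cannot be decided in time
$O(2^{(1-\delta)\nu})$.

\section{Macro Computation Algorithm}

We first recall how macros are formed, and then give the algorithm and
describe the macros that it is guaranteed to find.

\begin{definition}
The \emph{support}, \emph{overlap} and \emph{weight} of an action $a$ are
\begin{align*}
\supp(a)&=\vars(\pre(a))\cup\vars(\post(a)),\\
\ov(a)&=|\vars(\pre(a))\cap\vars(\post(a))|,\\
\wt(a)&=(|\supp(a)|,\ov(a)).
\end{align*}
Weights are compared lexicographically. The support of a path is the union
of the supports of its actions. An action $a$ is \emph{reduced} if
$\pre(a)\cap\post(a)=\emptyset$.
\end{definition}

\begin{definition}[\cite{otf}]
Suppose that there is a state $s$ such that $a$ is applicable at $s$ and $b$
is applicable at $s[a]$. Then $\combine(a,b)=\langle p;\,q\setminus p\rangle$,
where
\begin{align*}
p&=\pre(a)\cup\big(\pre(b)\restrict(V\setminus\supp(a))\big),\\
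q&=\post(b)\cup\big(\post(a)\restrict(V\setminus\vars(\post(b)))\big).
\end{align*}
A \emph{combination} is an action in the closure of $A$ under $\combine$.
\end{definition}

\begin{prop}\label{prop:combine}
The action $c=\combine(a,b)$ is applicable at a state $u$ exactly when $a$
is applicable at $u$ and $b$ at $u[a]$, and then $u[c]=u[a][b]$. Moreover,
$c$ is reduced and $\supp(c)=\supp(a)\cup\supp(b)$.
\end{prop}

\begin{pf}
Let $a$ be applicable at $u$. On $\supp(a)$, the values of $u[a]$ do not
depend on $u$, so they are consistent with $\pre(b)$. Elsewhere $u[a]$
agrees with $u$. Hence $b$ is applicable at $u[a]$ exactly when
$p\subseteq u$. The state $u[a][b]$ is then $u$ overwritten by $q$, and the
pairs in $q\cap p$ already hold in $u$. Finally, $c$ is reduced by
definition, and $\supp(c)=\vars(p)\cup\vars(q)=\supp(a)\cup\supp(b)$.
\end{pf}

Thus a transition $(s,a,t)$ whose action is a combination unfolds into a
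path from $s$ to $t$ with support $\supp(a)$. Conversely, every path gives
such a transition.

Our algorithm takes a set of states $S$, the set $A$, and an integer
$r\geq1$. It maintains a set of labels $T(s,t)$ for each pair of states, and
a priority queue $Q$ of transitions, in which repetitions are allowed.

\begin{small}
\begin{verbatim}
ranked_macros(S, A, r) returns T
{
  T(s,t) := empty set, for all s, t in S;
  Q := all transitions (s,a,t) with a in A and s, t in S;

  while(Q is not empty)  {
    remove from Q an entry (s,a,t) with wt(a) least;
    if(a not in T(s,t)  AND
       fewer than r labels b in T(s,t) have wt(b) <= wt(a))  {
      put a in T(s,t);              // (s,a,t) is accepted
      for all u in S  {
        if(a applicable at u  AND  u[a] in S)
          insert (u, a, u[a]) in Q;
        for all b in T(t,u): insert (s, combine(a,b), u) in Q;
        for all b in T(u,s): insert (u, combine(b,a), t) in Q;
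      }
    }
  }
  return T;
}
\end{verbatim}
\end{small}

By induction, every entry of $Q$ is a transition whose action is a
combination. With each entry we store its origin, which is an action of $A$
or pointers to one or two entries accepted earlier. The origins form an
acyclic system of macro definitions.

\begin{lemma}\label{lem:time}
Let $S=H(c,k)$ for a state $c$, and let $N=(nd)^k$. Then each $T(s,t)$
receives at most $(2k+2)r$ labels, and the algorithm runs in time
$O(nN(|A|+r^2N^2))$.
\end{lemma}

\begin{pf}
When an entry with action $a$ is removed, all remaining entries have support
size at least $|\supp(a)|$. By Proposition~\ref{prop:combine}, so do the
entries inserted in that iteration. Entries are therefore removed in
non-decreasing order of support size.

Fix $s$ and $t$. By the acceptance test, any group of labels that enter
$T(s,t)$ in non-decreasing order of weight has at most $r$ members. We
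divide the labels into $2k+2$ such groups.

If a label $a$ is reduced, then $s$ and $t$ differ on each variable counted
by $\ov(a)$, so $\ov(a)\leq2k$. Reduced labels with the same overlap enter
in non-decreasing order of weight. This gives $2k+1$ groups.

A label that is not reduced belongs to $A$, so its transition is in $Q$ from
the start. Since $T$ only grows, a transition can be accepted only on its
first removal. So if two such labels $a,b$ are accepted in this order, then
$(s,b,t)$ was in $Q$ when $(s,a,t)$ was removed, and $\wt(a)\leq\wt(b)$.
These labels form the last group.

It follows that $O(rN^2)$ entries are accepted, each causing $O(rN)$
insertions. In total there are $O(|A|N+r^2N^3)$ entries, and it remains to
handle each in time $O(n)$. This suffices to apply or combine actions, and
to compute the array index of a state from its at most $k$ differences from
$c$. The queue is an $(n+1)\times(n+1)$ array of buckets indexed by weight,
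with a count for each row. A label of $(s,t)$ is determined by
$\vars(\pre(a))$ and $\vars(\post(a))$, so a trie of depth $n$ decides
membership in $T(s,t)$. For the weight test we store the $r$th smallest
weight in $T(s,t)$, if there is one, and recompute it in time $O(r)$ at each
acceptance.
\end{pf}

\paragraph{Understanding ranked\_macros.}
The first notion below is from~\cite{otf}. The second is our relaxation of
it.

\begin{definition}
Let $(s,a,t)$ be a transition whose action is a combination. It is
\emph{condition-minimal} if $\pre(a)\subseteq\pre(b)$ and
$\post(a)\subseteq\post(b)$ for every combination $b$ with $s[b]=t$. Its
\emph{rank} is the number of combinations $b$ such that $(s,b,t)$ is a
transition and $\wt(b)\leq\wt(a)$.
\end{definition}

Rank counts precondition--postcondition pairs. Many paths may give the same
pair.

\begin{prop}\label{prop:rank}
A condition-minimal transition has rank $1$.
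\end{prop}

\begin{pf}
Let $b$ be counted in the rank of $(s,a,t)$. The two inclusions give
$|\supp(a)|\leq|\supp(b)|$ and $\ov(a)\leq\ov(b)$, so $\wt(a)=\wt(b)$. The
coordinates of $\wt(a)$ sum to $|\pre(a)|+|\post(a)|$, and likewise for $b$.
Hence both inclusions are equalities.
\end{pf}

\begin{definition}\label{def:derivation}
A \emph{derivation} in a set of states $S$ is a sequence of transitions
between states of $S$, in which each $(s,a,t)$ is justified by one of two
rules.
\begin{itemize}
\item[(A)] The action $a$ is in $A$ or occurs earlier in the sequence.
\item[(T)] There are earlier transitions $(s,b,u)$ and $(u,c,t)$ with
$a=\combine(b,c)$.
\end{itemize}
An action is \emph{CM-derivable} in $S$ if it occurs in a derivation whose
transitions are all condition-minimal. It is \emph{$r$-derivable} in $S$ if
it occurs in a derivation whose transitions all have rank at most $r$. We
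allow $r=\infty$.
\end{definition}

The two rules are the $\op{apply}$ and $\op{transitive}$ commands
of~\cite{otf}. A pair of states has at most one condition-minimal label, so
the condition-minimal programs of that paper never overwrite a label, and
CM-derivability restates its $(S,A)$-derivability.\footnote{In~\cite{otf},
$\op{apply}$ skips transitions with $s=t$, and an action is counted as
derivable when $\op{transitive}$ produces it. Our wording is slightly more
liberal, which can only strengthen the upper bound. The derivation used for
the SETH lower bound obeys the stricter wording: it has no transition with
$s=t$, and its final action is first obtained by rule (T).}
By Proposition~\ref{prop:rank}, CM-derivable actions are $1$-derivable.

\begin{lemma}\label{lem:discovery}
Let $T$ be returned by \texttt{ranked\_macros}$(S,A,r)$. Suppose that a plan
takes $s$ to $t\neq s$ without leaving $S$, and that each of its actions is
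in $A$ or is $r$-derivable in $S$. Then $T(s,t)$ is non-empty.
\end{lemma}

\begin{pf}
The algorithm has two closure properties. First, if an action is in $A$ or
is accepted as a label, then all of its transitions within $S$ enter $Q$.
Second, if $(u,b,v)$ and $(v,c,w)$ are accepted, then
$(u,\combine(b,c),w)$ enters $Q$ when the later of them is accepted.

We claim that in a derivation with ranks at most $r$, every transition
$(u,a,v)$ is accepted. By induction and the closure properties, it enters
$Q$. On its first removal, the labels in $T(u,v)$ of weight at most $\wt(a)$
are different from $a$ and are counted in its rank. There are at most $r-1$
of them, so the transition is accepted.

Now delete the inapplicable steps of the plan. By the claim and the first
property, each remaining step enters $Q$. Whenever a transition from $u$ to
$v$ enters $Q$, the set $T(u,v)$ ends up non-empty, whether or not that
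transition is accepted. By the second property, the relation ``$T(u,v)$ is
non-empty'' is transitive. The lemma follows.
\end{pf}

Condition-minimality takes a simple form in all of our examples. Call an
action $a$ \emph{exact} if it is reduced and
$\vars(\post(a))\subseteq\vars(\pre(a))$.

\begin{lemma}\label{lem:exact}
Suppose that all actions in $A$ are exact. Let $(s,a,t)$ be a transition,
where $a$ is a combination and $s\neq t$. Then
$a=\langle s\restrict\supp(a);\,t\setminus s\rangle$. The transition is
condition-minimal if and only if $\supp(a)$ is contained in the support of
every path from $s$ to $t$.
\end{lemma}

\begin{pf}
If $b$ and $c$ are exact, then the precondition of $\combine(b,c)$ is
defined on all of $\supp(b)\cup\supp(c)$. So every combination is exact. An
exact action has a precondition on its whole support, and it changes every
variable of its postcondition. This gives the formula for $a$. The
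combinations taking $s$ to $t$ therefore share one postcondition, and their
preconditions are ordered as their supports are.
\end{pf}

\section{Examples}

We study three domains, one for each of
Theorems~\ref{thm:lower}--\ref{thm:pspace}. In all three, the actions are
exact, $\init$ gives every variable the value $0$, and $\goal$ is a total
state that differs from $\init$ in a single Boolean variable.

\paragraph{Satisfiability.}
Fix $k\geq4$. The instances of this domain run a straight-line
nondeterministic program that guesses and checks a truth assignment.

\begin{domain}\label{dom:sat} (Satisfiability domain)
Let $\varphi$ be a CNF formula with $\nu$ variables and clauses $1,\ldots,m$.
After adding unused variables, split the variables into $3k$ blocks of size
$\beta=\lceil\nu/(3k)\rceil$, and let $M=2^\beta$. There are $2k-2$
\emph{outer} blocks $X_1,\ldots,X_{k-1},Y_1,\ldots,Y_{k-1}$ and $k+2$
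\emph{inner} blocks $U,U',Z_1,\ldots,Z_k$. A word in $\{0,1\}^\beta$
\emph{satisfies $j$ as $B$} if, read as an assignment to block $B$, it makes
some literal of clause $j$ true.

The instance $\Pi_\varphi$ has $k$ \emph{registers} $R_1,\ldots,R_k$, each
holding a word, and Boolean variables $\done$ and $e_j,f_j,g_j$ for
$1\leq j\leq m$. The variable $R_1$ also holds a counter in
$\{0,\ldots,L-1\}$, where $L$ is the length of the program below. Its domain
thus has size $LM$. Reading or writing a register always refers to its word.
The instructions are as follows, where $h_j$ stands for $e_j$ or $f_j$, and
to \emph{test} $g_j$ means to require $g_j=0$.

\begin{center}
\begin{tabular}{ll}
$\op{clear}(i)$ & set $R_i$ to $0$\\
$\op{guess}(i)$ & require $R_i=0$; set $R_i$ to any word\\
$\op{copy}$ & require $R_3=0$; set $R_3$ to the word in $R_2$\\
$\op{raise}(h_j)$ & set $h_j$ to $1$\\
$\op{try}(h_j,i,B)$ & if $R_i$ satisfies $j$ as $B$, set $h_j$ to $0$\\
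$\op{pass}(j)$ & either do nothing, or change $(f_j,g_j)$ from $(1,0)$ to $(0,1)$\\
$\op{close}(j)$ & require $f_j=0$; set $g_j$ to $0$\\
$\op{check}(j)$ & if $e_j=1$, test $g_j$ and set $e_j$ to $0$\\
$\op{pad}_j(i,B)$ & if $R_i$ satisfies $j$ as $B$, test $g_j$\\
$\op{finish}$ & set $\done$ to $1$
\end{tabular}
\end{center}

Write $\op{load}(i)$ for $\op{clear}(i);\op{guess}(i)$, and $\op{pad}(i,B)$
for $\op{pad}_1(i,B);\ldots;\op{pad}_m(i,B)$. The program has eleven phases,
in which $i$ ranges over $1,\ldots,k$.
\begin{enumerate}
\item $\op{load}(i)$ for $i<k$.
\item For $j=1,\ldots,m$: $\op{raise}(f_j)$; $\op{try}(f_j,i,X_i)$ for
$i<k$; $\op{pass}(j)$.
\item $\op{pad}(1,X_1)$; $\op{load}(1)$; $\op{load}(k)$.
\item $\op{pad}(i,X_i)$ for $1<i<k$; $\op{load}(2)$; $\op{clear}(3)$;
$\op{copy}$.
\item For $j=1,\ldots,m$: $\op{raise}(e_j)$; $\op{try}(e_j,1,U)$;
$\op{try}(e_j,k,U')$; $\op{try}(e_j,3,Z_2)$.
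\item $\op{load}(i)$ for $i\neq2$.
\item For $j=m,\ldots,1$: $\op{try}(e_j,i,Z_i)$ for $i\neq2$;
$\op{check}(j)$.
\item $\op{load}(i)$ for all $i$; $\op{pad}(i,Y_i)$ for $i<k$;
$\op{pad}(k,X_1)$.
\item $\op{clear}(k)$.
\item For $j=m,\ldots,1$: $\op{try}(f_j,i,Y_i)$ for $i<k$; $\op{close}(j)$.
\item $\op{clear}(i)$ for $i<k$; $\op{finish}$.
\end{enumerate}
Let $\tau_p$ be the number of instructions in Phases $1,\ldots,p$, so that
$L=\tau_{11}=O(m)$.

The \emph{scope} of an instruction consists of $R_1$, $\done$, and the
variables in its description, except that $g_j$ is not in the scope of
$\op{check}(j)$ or $\op{pad}_j(i,B)$. Consider the $\ell$th instruction, an
assignment to its scope that has counter $\ell-1$ and $\done=0$ and meets
the requirements on the scope, and a possible outcome. For each such choice,
$A$ has one action. Its precondition is the assignment, together with
$g_j=0$ if $g_j$ is tested under that assignment. The action advances the
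counter to $\ell\bmod L$, and its postcondition lists just the variables
that change.

All of these actions are exact, and each instruction gives $O(M^2)$ of them.
Hence $n=k+3m+1$, $d=LM$ and $|A|=O(LM^2)$.
\end{domain}

Informally, $f_j=1$ says that the outer blocks still have to satisfy clause
$j$, and $g_j=1$ says that this duty has been passed to the inner blocks.
The $\op{pad}$ instructions, the second guess of $X_1$ in Phase~8, and the
duplicate of $Z_2$ kept in $R_2$ serve only to make macros
condition-minimal.

\begin{lemma}\label{lem:sound}
If $\Pi_\varphi$ has a plan, then $\varphi$ is satisfiable.
\end{lemma}

\begin{pf}
A path from $\init$ to the goal executes the $L$ instructions in order. Give
$X_i$ the word guessed for $R_i$ in Phase~1, and give $U,U'$ the words
guessed for $R_1,R_k$ in Phase~3. Give $Z_2$ the word guessed in Phase~4,
each other $Z_i$ the word guessed for $R_i$ in Phase~6, and $Y_i$ the word
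guessed for $R_i$ in Phase~8. Every $\op{try}$ then reads the word given to
its block. For Phase~5 this uses $k\geq4$, which ensures that Phase~4 does
not write $R_k$.

Consider a clause $j$. If $\op{pass}(j)$ does nothing, then some $\op{try}$
sets $f_j$ to $0$, because $\op{close}(j)$ succeeds. Otherwise $g_j=1$ at
$\op{check}(j)$, so some $\op{try}$ has set $e_j$ to $0$. In both cases the
clause is satisfied.
\end{pf}

\begin{theorem}\label{thm:sat}
If $\varphi$ is satisfiable, then some action that takes $\init$ to the goal
of $\Pi_\varphi$ is CM-derivable in $H(\init,k)$.
\end{theorem}

\begin{pf}
We choose a path to the goal, show that certain of its segments give
condition-minimal transitions, and assemble these segments inside
$H(\init,k)$.

\textbf{The intended path.}
Let $\alpha$ satisfy $\varphi$, and let $J$ be the set of clauses satisfied
by the restriction of $\alpha$ to the outer blocks. Guess the words of
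$\alpha$ at the places listed in the proof of Lemma~\ref{lem:sound}, and
guess $\alpha(X_1)$ for $R_k$ in Phase~8. Let $\op{pass}(j)$ make its change
exactly when $j\notin J$. This is possible, since for such $j$ no $\op{try}$
resets $f_j$.

A $\op{pad}$ instruction tests $g_j$ only if an outer block satisfies $j$.
The instruction $\op{check}(j)$ tests $g_j$ only if no inner block satisfies
$j$. Therefore:
\begin{quote}
$(*)$ If the intended path tests $g_j$, then $j\in J$, and $g_j=0$ along the
whole path.
\end{quote}
So all tests succeed. Each $\op{close}(j)$ succeeds too, as $f_j$ has been
reset by a $\op{try}$ if $j\in J$, and by $\op{pass}(j)$ otherwise. At the
end, all variables but $\done$ are $0$. We obtain a path $a_1,\ldots,a_L$
through states $\init=s_0,s_1,\ldots,s_L=\goal$.

For $p<q$, let $\mu(p,q)$ be the combination of $a_{p+1},\ldots,a_q$, and
let $F(p,q)$ be its support. By Lemma~\ref{lem:exact}, the bracketing is
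immaterial. For $W\subseteq V$, let $s^W$ be the state that agrees with $s$
on $W$ and is $0$ elsewhere. If $W\supseteq F(p,q)$, then
$(s_p^W,\mu(p,q),s_q^W)$ is a transition between distinct states. Call the
interval $[p,q]$ \emph{rigid} if this transition is condition-minimal for
every such $W$.

\textbf{Rigid intervals.}
We claim that $[p,q]$ is rigid in each of these cases:
\begin{itemize}
\item[(a)] $q=p+1$, or $[p,q]\subseteq[\tau_3,\tau_7]$, or
$[p,q]\subseteq[\tau_7,\tau_8]$;
\item[(b)] $\tau_2\leq p\leq\tau_3$ and $q=\tau_8$;
\item[(c)] $\tau_1\leq p\leq\tau_2$ and $\tau_8\leq q\leq\tau_{10}$;
\item[(d)] $p\leq\tau_1$ and $q\geq\tau_2$.
\end{itemize}
Let $P$ be any path from $s_p^W$ to $s_q^W$. The set $W$ contains $R_1$ and
$\done$, every action advances the counter, and no action is applicable
after $\op{finish}$. Hence $P$ executes exactly the instructions
$p+1,\ldots,q$, and its support contains their scopes. By
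Lemma~\ref{lem:exact}, it suffices to show that its support also contains
each $g_j$ tested by $a_{p+1},\ldots,a_q$.

In case (a), we show that $P$ is $a_{p+1},\ldots,a_q$. Only $\op{guess}$ and
$\op{pass}$ offer a choice of action at a given state, and different choices
lead to different states. This settles $q=p+1$. Within Phases 4--7 there is
no $\op{pass}$, and no register is written after it has been guessed. The
same is true within Phase~8. So all choices of $P$ are determined by
$s_q^W$.

In cases (b) and (c), the interval includes Phase~8, so $W$ contains all
registers. We show that for each outer block $B$, the path $P$ runs some
$\op{pad}(i,B)$ with $\alpha(B)$ in $R_i$. It then tests $g_j$ for all
$j\in J$, which is enough by $(*)$.

In case (b), the registers $R_2,\ldots,R_{k-1}$ are not written between
position $p$ and their $\op{pad}$ instructions in Phase~4. So $s_p^W$ forces
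the right words for $X_2,\ldots,X_{k-1}$. No register is written between the
$\op{pad}$ instructions of Phase~8 and position $q$. So $s_q^W$ forces the
right words for $Y_1,\ldots,Y_{k-1}$ and $X_1$.

In case (c), none of $R_1,\ldots,R_{k-1}$ is written between position $p$
and its $\op{pad}$ instructions in Phase~3 or~4. So $s_p^W$ forces the right
words for all $X_i$. Nor are these registers written between the $\op{pad}$
instructions of Phase~8 and position $q$. So $s_q^W$ forces the right words
for all $Y_i$.

In case (d), every $g_j$ is in the scope of an executed $\op{pass}(j)$. The
claim is proved.

\textbf{Assembly.}
Call $[p,q]$ \emph{good} if it is rigid and $\mu(p,q)$ is CM-derivable in
$H(\init,k)$. Each action of $A$ has a support of size at most $4\leq k$. So
every unit interval $[p,p+1]$ is good, by (a) and rule~(A) with
$W=F(p,p+1)$. Longer intervals come from the following \emph{joining rule}.
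\begin{quote}
Let $[p,h]$ and $[h,q]$ be good and let $[p,q]$ be rigid. If each of
$s_p,s_h,s_q$ has at most $k$ non-zero variables in $F(p,q)$, then $[p,q]$
is good.
\end{quote}
To see this, take $W=F(p,q)$. The states $s_p^W,s_h^W,s_q^W$ lie in
$H(\init,k)$. Rule~(A) gives $(s_p^W,\mu(p,h),s_h^W)$ and
$(s_h^W,\mu(h,q),s_q^W)$, and rule~(T) gives $(s_p^W,\mu(p,q),s_q^W)$. All
three are condition-minimal by rigidity.

To \emph{grow} an interval is to join it repeatedly with adjacent unit
intervals. We reach $[0,L]$ in four stages. In each, we count the non-zero
variables of the support at the three positions $p,h,q$ of every join. Note
that $\done=0$ except at position $L$.

\emph{Stage 1.} Grow $[\tau_5,\tau_5+1]$ to $[\tau_5,\tau_6]$. Only the
$k-1$ registers other than $R_2$ count here. Then, for $j=m,\ldots,1$, grow
leftwards over iteration $j$ of Phase~5 and then rightwards over iteration
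$j$ of Phase~7. All of these intervals are rigid by (a). Their supports
contain neither $R_2$ nor any $f_{j'}$, and any $g_{j'}$ in them is $0$ by
$(*)$. While $j$ is being handled, $e_{j'}$ is outside the support for
$j'<j$. For $j'>j$ it is $0$ at the three positions, as each of them
precedes $\op{raise}(e_{j'})$ or follows $\op{check}(j')$. This leaves $k-1$
registers and $e_j$. So $[\tau_4,\tau_7]$ is good.

\emph{Stage 2.} Grow $[\tau_4,\tau_7]$ to $[\tau_3,\tau_7]$, and separately
grow $[\tau_7,\tau_7+1]$ to $[\tau_7,\tau_8]$, using (a). Join the two, and
grow the result to $[\tau_2,\tau_8]$, using (b). Grow it to
$[\tau_2,\tau_9]$, using (c). The supports contain no $f_j$, and any $g_j$
in them is $0$ by $(*)$. All positions involved lie in
$[\tau_2,\tau_4]\cup[\tau_7,\tau_9]$, where every $e_j$ is $0$. This leaves
the $k$ registers. So $[\tau_2,\tau_9]$ is good.

\emph{Stage 3.} For $j=m,\ldots,1$, grow leftwards over iteration $j$ of
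Phase~2 and then rightwards over iteration $j$ of Phase~10, using (c). At
the positions involved, $R_k$ and all $e_{j'}$ are $0$, and so are $f_{j'}$
and $g_{j'}$ for $j'>j$. For $j'<j$, the variable $f_{j'}$ is outside the
support, and $g_{j'}$ is in the support only if it is tested, in which case
it is $0$ by $(*)$. Finally, $f_j$ and $g_j$ are never both $1$. This leaves
$k-1$ registers and one more variable. So $[\tau_1,\tau_{10}]$ is good.

\emph{Stage 4.} Grow to $[0,\tau_{10}]$ and then to $[0,L]$, using (d). At
the positions involved, only $R_1,\ldots,R_{k-1}$ and $\done$ can be
non-zero. So $[0,L]$ is good, and $\mu(0,L)$ is the required action.
\end{pf}

\paragraph{Chinese rings.}
The next domain is the classical Chinese rings puzzle, with every move made
by one of several interchangeable workers. Such redundancy destroys
condition-minimality but keeps the rank small.

\begin{domain}\label{dom:rings} (Chinese rings domain)
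For $m\geq3$, there are Boolean variables $x_1,\ldots,x_m$ and
$w_1,\ldots,w_m$, where $w_j=0$ means that worker $j$ is available. For all
$i,j\leq m$ and $b\in\{0,1\}$, there is an action with postcondition
$x_i=1-b$. It requires $w_j=0$ and $x_i=b$. If $i>1$, it also requires
$x_{i-1}=1$ and $x_h=0$ for all $h<i-1$. The goal has $x_m=1$ and all other
variables $0$.
\end{domain}

\begin{theorem}\label{thm:rings}
In Domain~\ref{dom:rings}, some action that takes $\init$ to the goal is
$m$-derivable in $H(\init,2)$. For $k\leq m-2$, no action is CM-derivable in
$H(\init,k)$, and every path from $\init$ to the goal leaves $H(\init,k)$.
\end{theorem}

\begin{pf}
Denote a state with all workers available by the set $\{i:x_i=1\}$. By
induction on $i$, we derive transitions in both directions between
$\emptyset$ and $\{i\}$, with support $\{x_1,\ldots,x_i,w_1\}$. For $i=1$
they are given by $A$. For $i>1$, traverse
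\[ \emptyset,\quad\{i-1\},\quad\{i-1,i\},\quad\{i\} \]
in either direction. The middle step is a move of worker $1$, and the outer
steps use the macros for $i-1$, by rule~(A). Two uses of rule~(T) complete
the induction step.

Every transition in this derivation has support $\{x_1,\ldots,x_h,w_1\}$,
where $h$ is the largest index on which its ends differ. Any path between
the same ends changes $x_h$, so its support contains $x_1,\ldots,x_h$ and
some $w_j$. There are only $m$ such sets of size at most $h+1$. By
Lemma~\ref{lem:exact}, the rank is at most $m$.

Now let $k\leq m-2$ and $s\in H(\init,k)$. At least two workers are
available in $s$. Each move from $s$ can thus also be made by another
worker, with an incomparable support. So no transition from $s$ with an
action in $A$ is condition-minimal, and a derivation by condition-minimal
transitions cannot begin.

Finally, consider the states with all workers available. Moves are
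reversible, each state has at most two neighbours, and $\emptyset$ and
$\{m\}$ have one each. By induction, the unfolded macro from $\emptyset$ to
$\{i\}$ visits each subset of $\{1,\ldots,i\}$ once. So these states form a
single line with ends $\emptyset$ and $\{m\}$. Every path to the goal
therefore visits $\{1,\ldots,m\}$, which is at distance $m$ from $\init$.
\end{pf}

\paragraph{Quantified formulas.}
The last domain shows what can be derived when the rank is unbounded.

\begin{domain}\label{dom:qbf} (Quantified formula domain)
Let $\psi$ be a closed prenex quantified Boolean formula with variables
$z_1,\ldots,z_\nu$, in this order, and a CNF matrix with clauses
$1,\ldots,m$. There is a Boolean variable $\done$, and a Boolean \emph{flag}
$f_\lambda$ for each literal $\lambda$, where $f_\lambda=1$ means that
$\lambda$ is false. A control variable $C$ has the values $0$,
$c_1,\ldots,c_{m-1}$, and $\op{in}_i,\op{out}_i$ for $1\leq i\leq\nu+1$. Put
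$c_0=\op{in}_{\nu+1}$ and $c_m=\op{out}_{\nu+1}$. The exact actions make the
following changes.
\begin{itemize}
\item $C$ goes from $0$ to $\op{in}_1$, and $(C,\done)$ goes from
$(\op{out}_1,0)$ to $(0,1)$.
\item For each literal $\lambda$ of clause $j$, $C$ goes from $c_{j-1}$ to
$c_j$ provided that $f_\lambda=0$.
\item If $z_i$ is existential, then for each $y\in\{10,01\}$, the tuple
$(C,f_{z_i}f_{\neg z_i})$ goes from $(\op{in}_i,00)$ to $(\op{in}_{i+1},y)$,
and from $(\op{out}_{i+1},y)$ to $(\op{out}_i,00)$.
\item If $z_i$ is universal, this tuple goes from $(\op{in}_i,00)$ to
$(\op{in}_{i+1},10)$, from $(\op{out}_{i+1},10)$ to $(\op{in}_{i+1},01)$,
and from $(\op{out}_{i+1},01)$ to $(\op{out}_i,00)$.
\end{itemize}
The goal has $\done=1$ and all other variables $0$.
\end{domain}

\begin{theorem}\label{thm:qbf}
The instance of Domain~\ref{dom:qbf} has a plan if and only if $\psi$ is
true. If it has one, then some action that takes $\init$ to the goal is
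$\infty$-derivable in $H(\init,2)$.
\end{theorem}

\begin{pf}
Consider a state with $C=\op{in}_i$ in which the flags of
$z_1,\ldots,z_{i-1}$ encode an assignment and the other flags are $0$. An
\emph{$i$-passage} is a path from such a state that ends on first reaching
$C=\op{out}_i$. A $(\nu+1)$-passage checks one true literal per clause. For
$i\leq\nu$, an $i$-passage consists of actions for $z_i$ and of
$(i+1)$-passages: one for some value of $z_i$ if it is existential, and one
for each value if it is universal. By downward induction, an $i$-passage
exists exactly when the remaining formula is true under the encoded
assignment, and it restores all flags. A plan exists exactly when a
$1$-passage does. This proves the first statement.

An $i$-passage uses the flags of $z_1,\ldots,z_{i-1}$ only by requiring some
of them to be $0$. It can therefore also be run from the state with
$C=\op{in}_i$ and all other variables $0$. In that run, the states before
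and after its constituent actions and $(i+1)$-passages differ from $\init$
only in $C$ and at most one flag. By downward induction and rules (A)
and~(T), its combination is $\infty$-derivable in $H(\init,2)$. Combining a
$1$-passage with the two actions of the first item gives the second
statement.
\end{pf}

\section{Width}

We now define the width notions, prove the main theorem, and draw the
consequences of the three examples. Let $\wrong(s)$ be the set of variables
in $\vars(\goal)$ on which $s$ differs from $\goal$. A state $t$ is an
\emph{improvement} of $s$ if $\wrong(t)\subsetneq\wrong(s)$.

\begin{definition}\label{def:width}
An instance has \emph{rank-$r$ width $k$} if it has no plan, or if the
following holds for each reachable non-goal state $s$ with
$\wrong(s)\subseteq\wrong(\init)$: some plan, whose actions are in $A$ or
are $r$-derivable in $H(s,k)$, takes $s$ to an improvement of $s$ without
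leaving $H(s,k)$. \emph{MPH width $k$}~\cite{otf} is defined in the same
way, with CM-derivable in place of $r$-derivable.
\end{definition}

By Proposition~\ref{prop:rank}, MPH width $k$ implies rank-$1$ width $k$.

\begin{remark}\label{rem:dominate}
In~\cite{otf}, the condition is imposed only on states that also agree with
$\init$ outside $\vars(\goal)$. The tractability proof given there needs
this property to pass to improvements, which amounts to requiring that
improvements preserve the non-goal variables. One should thus make both
requirements or neither. With only the first, any instance would acquire
constant width from a compulsory opening that achieves a fresh goal variable
and irreversibly sets a fresh non-goal variable. We make neither
requirement. Theorem~\ref{thm:main} holds with the same proof if both are
made. The other theorems of this section use total goals, for which all of
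these versions coincide.
\end{remark}

\begin{theorem}\label{thm:main}
Fix $k\geq1$. Given an integer $r\geq1$ and an instance of rank-$r$ width
$k$, the algorithm below solves plan generation, with the plan given as a
hierarchy of macros, in time
\[ O\big(n^{k+2}d^k(|A|+r^2(nd)^{2k})\big). \]
In particular, it solves instances of MPH width $k$ in time
$O(n^{k+2}d^k(|A|+(nd)^{2k}))$.
\end{theorem}

\begin{small}
\begin{verbatim}
solve_ranked((V, init, goal, A), k, r)
{
  s := init;  P := empty plan;
  while(wrong(s) is not empty)  {
    T := ranked_macros(H(s,k), A, r);
    find an improvement t of s in H(s,k) with T(s,t) non-empty;
    if(there is none)  return "no plan";
    append a label in T(s,t) to P;
    s := t;
  }
  return P and the origins of all accepted entries;
}
\end{verbatim}
\end{small}

\begin{pf}
The outer loop follows~\cite{otf}. Every label in $T(s,t)$ unfolds into a
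path from $s$ to $t$. So the current state is always reachable, and any plan
returned is correct. The set $\wrong(s)$ shrinks in each iteration. Hence it
stays inside $\wrong(\init)$, and there are at most $n$ iterations.

Suppose that the instance has a plan. In each iteration,
Definition~\ref{def:width} provides a plan from $s$ to an improvement $t$
that meets the hypothesis of Lemma~\ref{lem:discovery}. Then $T(s,t)$ is
non-empty, so the algorithm does not answer ``no plan''.

By Lemma~\ref{lem:time}, an iteration takes time $O(nN(|A|+r^2N^2))$ with
$N=(nd)^k$. This includes the $O(nN)$ time needed to find $t$. Multiplying
by $n$ gives the bound. For MPH width, take $r=1$.
\end{pf}

In each of our three domains, $\init$ is the only non-goal state $s$ with
$\wrong(s)\subseteq\wrong(\init)$, and the goal is its only improvement. To
bound the width, it is therefore enough to derive one action that takes
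$\init$ to the goal.

\paragraph{Satisfiability.}
The lower bound holds even for deciding whether a plan exists.

\begin{theorem}\label{thm:lower}
Assume SETH, and fix $k\geq4$, $\epsilon>0$ and $c\geq0$. No algorithm
decides plan existence
\begin{itemize}
\item[(i)] in time $O(n^cd^{3k-\epsilon})$ on the instances of MPH width $k$
with $|A|=O(d^2)$; or
\item[(ii)] in time $O(n^{3k-\epsilon})$ on the instances of MPH width $k$
with $d=2$ and $|A|=O(n^2)$.
\end{itemize}
\end{theorem}

\begin{pf}
We may assume that $\epsilon<1$. Let $\varphi$ be a $q$-CNF formula with
$\nu$ variables and $m=O(\nu^q)$ clauses. By Lemma~\ref{lem:sound} and
Theorem~\ref{thm:sat}, $\Pi_\varphi$ has a plan if and only if $\varphi$ is
satisfiable. It has MPH width $k$ in both cases: by Theorem~\ref{thm:sat} if
there is a plan, and by definition if there is none.

For (i), recall that $n=O(m)$, $d=LM=O(mM)$ and $|A|=O(d^2)$. The instance
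can be written down in time $M^2\,\mathrm{poly}(\nu,m)$. Since
$M\leq2\cdot2^{\nu/(3k)}$, an algorithm as in (i) would decide $\varphi$ in
time
\[ M^{3k-\epsilon}\,\mathrm{poly}(\nu,m)
   \;\leq\;2^{(1-\epsilon/(3k))\nu}\,\mathrm{poly}(\nu,m). \]
The saving in the exponent does not depend on $q$, which contradicts SETH.

For (ii), replace each variable $v$ of $\Pi_\varphi$ by a group of Boolean
indicators, one for each value other than $\init(v)$. Encode a state $s$ by
the state $\hat s$ in which just the indicators of its values are $1$.
Encode an action $a$ by the exact action whose precondition fixes \emph{all}
indicators of the variables in $\supp(a)$ according to $\pre(a)$, and whose
postcondition lists the indicators that change.

The paths from $\hat s$ are exactly the encodings of the paths from $s$. The
support of an encoded path is the union of the groups of the variables in
the original support. By Lemma~\ref{lem:exact}, encoding therefore commutes
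with $\combine$ and preserves condition-minimality on transitions between
distinct states. The number of indicators equal to $1$ in $\hat s$ is the
distance of $s$ from $\init$. Hence the derivation of Theorem~\ref{thm:sat}
carries over with the same $k$. The encoded goal still differs from the
encoded initial state in one variable, so the encoded instance has MPH width
$k$.

This instance has $n=\Theta(LM)$ variables and $O(LM^2)=O(n^2)$ actions. It
can be written down in time $M^3\,\mathrm{poly}(\nu,m)$. An algorithm as in
(ii) thus gives the same contradiction.
\end{pf}

\paragraph{Chinese rings.}
Theorem~\ref{thm:main} gives polynomial time whenever $k$ is fixed and $r$
is polynomially bounded. This covers instances beyond every class of bounded
MPH width.

\begin{theorem}\label{thm:strict}
For every $m\geq3$, there is a solvable propositional instance with $2m$
variables and $2m^2$ actions that has rank-$m$ width $2$, but does not have
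MPH width $k$ for any $k\leq m-2$.
\end{theorem}

\begin{pf}
Take Domain~\ref{dom:rings}. The first statement of
Theorem~\ref{thm:rings} gives solvability and rank-$m$ width $2$. By the
second, a plan witnessing MPH width $k\leq m-2$ at $\init$ could use only
actions of $A$, and would then leave $H(\init,k)$.
\end{pf}

\paragraph{Quantified formulas.}
The bound on the rank cannot be dropped unless P $=$ PSPACE.

\begin{theorem}\label{thm:pspace}
Plan existence is PSPACE-hard on instances of rank-$\infty$ width $2$.
\end{theorem}

\begin{pf}
Deciding the truth of a closed prenex quantified Boolean formula with a CNF
matrix is PSPACE-complete~\cite{sm73}. By Theorem~\ref{thm:qbf},
Domain~\ref{dom:qbf} is a polynomial-time reduction from this problem, and
all of its instances have rank-$\infty$ width $2$.
\end{pf}

\end{document}
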